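\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Cg}{C_{\mathtt g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Sharp Stability Bounds for Errors-in-variables\\ Fr\'echet Regression without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Han regularize global Fr\'echet regression by hard thresholding the singular values of the design. They state that covariate noise of relative size $\eps$ moves the fitted value by $O(\eps^{1/\alpha})$, where $\alpha$ is the growth exponent of the risk. This bound fails when a singular value crosses the threshold. We determine the optimal bound for most thresholds in a window $[\tau,2\tau]$. The noise is arbitrary and no spectral gap is assumed. We do assume growth of the noiseless risk, and a test point of bounded leverage in the span of the noiseless design. Let $N=\min\{r,1/\eps\}$, where $r$ is the effective rank. For bounded responses in a closed convex subset of a Hilbert space, the error is $O(\eps\sqrt{\log 2N})$ outside any prescribed fraction of the window. In a general bounded metric space it is $O((\eps\sqrt N)^{1/(\alpha-1)})$. We construct data that attain these orders at every threshold in the window at once. The first construction works in any such convex set of dimension at least four, including the one-dimensional Wasserstein space. The second uses compact spaces that depend on $N$; for $\alpha=2$ they can be two-dimensional and nonpositively curved.
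\end{abstract}

\section{Introduction}

Many regression problems have responses, such as distributions or correlation matrices, that lie in a metric space. Global Fr\'echet regression \cite{PM19} predicts such a response by a weighted barycenter, with the weights of linear least squares. When the covariates are numerous and noisy, it is natural to compute the weights from the leading principal components alone. Song and Han \cite{SH23} introduced this estimator and asked how far noise in the covariates can move it.

Their answer \cite[Theorem 3]{SH23} is a deterministic bound of order $\eps^{1/\alpha}$. Here $\eps$ compares the spectral norm of the noise with the smallest retained singular value, and $\alpha=2$ in their main examples. The bound is described as sharp. It requires neither a noise model nor a gap between retained and discarded singular values. The second feature matters, because slowly decaying spectra, including those in the experiments of \cite{SH23}, have no large gap.

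Hard thresholding is discontinuous, so no such bound can hold at all thresholds (Section \ref{sec:problem}). We find the best bound that holds at most thresholds, and we show that in the worst case no threshold in the window does better.

\subsection{Contributions}

We measure the noise relative to a window $[\tau,2\tau]$ of thresholds and allow a fraction $\beta$ of the window to be exceptional. Put $N=\min\{r,\beta/\eps\}$, where $r$ bounds the number of singular values above $\tau/2$. Throughout, the test point lies in the span of the noiseless design and has bounded leverage, and the noiseless risk satisfies a growth condition.

First, we prove two upper bounds (Theorem \ref{thm:upper}). For bounded responses in a closed convex subset of a Hilbert space, which covers Examples 1--3 of \cite{SH23}, the error is $O((\eps/\beta)\sqrt{\log 2N})$. Thus the exponent $1/2$ improves to $1$, up to the square root of a logarithm. In any bounded metric space the error is $O(((\eps/\beta)\sqrt N)^{1/(\alpha-1)})$.

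Second, we show that the factor $\sqrt{\log 2N}$ is necessary (Theorem \ref{thm:flat}). With four-dimensional responses, one data set attains it at every threshold of the window. It is also necessary for ordinary principal component regression with scalar responses, where our example covers a quarter of the window.

Third, we show that the general bound is optimal for every $\alpha>1$ (Theorem \ref{thm:metric}). For $\alpha=2$ the example lies in a compact two-dimensional CAT(0) space depending on $N$. Hence nonpositive curvature and quadratic growth of the noiseless risk do not allow any improvement of the exponent $1/2$ that is uniform in the rank.

\subsection{Related work}

\paragraph{Fr\'echet regression and noisy covariates.}
The estimator of \cite{SH23} combines global Fr\'echet regression with the approach to measurement error of Agarwal \textit{et al.} \cite{ASSS21}. More recently, Dang \textit{et al.} \cite{DPR} obtained minimax prediction rates in Gaussian linear models with isotropic covariate noise. Our question is different, since the noise is arbitrary and the estimator is fixed. Sch\"otz \cite{Sch19} extended rates for Fr\'echet means from Hilbert spaces to CAT(0) spaces through a quadruple inequality, and \cite[Section 6]{SH23} proposes this route for noisy covariates. Theorem \ref{thm:metric} limits what it can deliver.

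\paragraph{Perturbation of spectral projectors.}
The theorems of Davis--Kahan and Wedin \cite{DK70,Wed72}, and refinements such as \cite{JW18,TV25}, need a gap. Most thresholds are at distance of order at least $\beta\tau/r$ from the spectrum, so the classical theorems give the order $r\eps/\beta$ when $\alpha=2$. Gap-free bounds are known for the error of low-rank approximation \cite{DI18}, which is a different quantity. Averaging spectral projectors over the threshold is an idea of Connes \cite{Con76}.

\paragraph{Lipschitz functions of matrices.}
The strongest earlier estimates that we know to apply here are those of Aleksandrov and Peller \cite{AP10,AP11}. For symmetric $S,T$ they prove $\|f(T)-f(S)\|\le C(1+\log r)\|f\|_{\mathrm{Lip}}\|T-S\|$ when $S$ has $r$ distinct eigenvalues, and this is sharp. They also prove a version with the logarithm of the inverse perturbation size. By duality, these results bound the mean over thresholds of a matrix entry of the difference of spectral projectors. Markov's inequality then gives a bound for most thresholds with a full logarithm. Proposition \ref{prop:core} replaces this logarithm by its square root. A lower bound with the square root of a logarithm appears in \cite[Section 9]{AP11}. In the present terms it concerns the mean, which can be carried by a small set of thresholds, so it does not imply Theorem \ref{thm:flat}.

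\subsection{Organization}
Section \ref{sec:prelim} defines the estimator and Section \ref{sec:problem} formulates the problem. Section \ref{sec:main} states the results and Section \ref{sec:disc} discusses their scope. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for Hilbert norms and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse of $A$ is $A^\dagger$, and $[A,B]=AB-BA$. The matrix $A_t$ is obtained from $A$ by setting to zero all singular values that are at most $t$. For symmetric $S$, let $\Pi_t(S)$ be the projector onto the eigenvectors with eigenvalue greater than $t$. Given two symmetric matrices $S,T$, we write
\[
 \Delta(t)=\Pi_t(T)-\Pi_t(S).
\]
The letters $C$ and $c_0$ denote positive absolute constants, which we do not optimize.

\subsection{Regularized Fr\'echet regression}
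Let $(\calM,d)$ be a metric space and let $y_1,\dots,y_n\in\calM$ be the responses. The noiseless covariates $x_i\in\RR^p$ and the noisy covariates $z_i\in\RR^p$ form the rows of $X$ and $Z$, and have means $\mu$ and $\tilde\mu$. Put
\[
 A=n^{-1/2}(X-\ones\mu^\top),\qquad B=n^{-1/2}(Z-\ones\tilde\mu^\top),\qquad \Sigma=A^\top A .
\]
For a test point $x$ and a threshold $t>0$, the weight vectors are
\begin{equation}\label{eq:weights}
 w_t=\ones+\sqrt n\,(A_t^\dagger)^\top(x-\mu),\qquad
 \tilde w_t=\ones+\sqrt n\,(B_t^\dagger)^\top(x-\tilde\mu).
\end{equation}
The entries of each sum to $n$ and may be negative. The fitted values $\varphi_t$ and $\tilde\varphi_t$ are minimizers over $\calM$ of
\[
 R_t(y)=\frac1n\sum_i w_{t,i}\,d^2(y_i,y)
 \qquad\text{and}\qquad
 \tilde R_t(y)=\frac1n\sum_i \tilde w_{t,i}\,d^2(y_i,y).
\]
These are the estimators of \cite[Definition 4]{SH23} with covariance threshold $\lambda=t^2$.

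\section{Problem formulation}\label{sec:problem}

\paragraph{Some thresholds must be excluded.}
Take $\calM=[-1,1]$, $n=2$, $p=1$, $x_i=y_i=\pm1$, $z_i=(1-\eps)x_i$ and $x=1$. For $1-\eps\le t<1$ we have $\varphi_t=1$ and $\tilde\varphi_t=0$. The hypotheses of \cite[Theorem 3]{SH23} hold, and its conclusion would bound this distance by $O(\sqrt\eps)$. So that theorem is incorrect as stated. The step that fails is in the proof of \cite[Lemma 6]{SH23}, where hard thresholding is treated as a contraction in spectral norm.

\paragraph{Objective.}
In this example the bad thresholds fill an interval of length only $\eps$. We therefore fix $\tau>0$ and $\beta\in(0,1]$, and seek the smallest bound on $d(\tilde\varphi_t,\varphi_t)$ that holds for all $t\in[\tau,2\tau]$ outside a set of Lebesgue measure $\beta\tau$. This set may depend on the data, the noise and the test point. Equivalently, the bound must hold with probability at least $1-\beta$ when $t$ is drawn uniformly from the window, independently of everything else.

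\section{Main results}\label{sec:main}

\subsection{Model assumptions and examples}
Fix $\tau>0$, an integer $r\ge1$, and $0<\eps\le\beta\le1$. Set
\[
 N=\min\{r,\beta/\eps\},\qquad J_\beta=[\tau,(1+\beta)\tau].
\]
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} (\texttt{Design}) We have $\|Z-X\|\le\eps\tau\sqrt n$, and $A$ has at most $r$ singular values greater than $\tau/2$. The vector $x-\mu$ lies in the row space of $A$, and $(x-\mu)^\top\Sigma^\dagger(x-\mu)\le L^2$.
\item\label{A2} (\texttt{Growth}) There are $\Cg>0$ and $\alpha>1$ such that, for each $t\in[\tau,2\tau]$, the minimizer $\varphi_t$ exists and $R_t(y)-R_t(\varphi_t)\ge\Cg\,d(y,\varphi_t)^\alpha$ for all $y\in\calM$.
\item\label{A3} (\texttt{Hilbertian increments}) There are vectors $\psi_1,\dots,\psi_n$ in a real Hilbert space, with $n^{-1}\sum_i\|\psi_i\|^2\le\kappa^2$, such that $\sum_i a_id^2(y_i,\cdot)$ is $\|\sum_i a_i\psi_i\|$-Lipschitz on $\calM$ whenever $\sum_i a_i=0$.
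\end{enumerate}
On a bounded space, \ref{A2} follows from condition (C1) of \cite{SH23} after a change of constant. Condition (C1) asks for growth under every distribution, although the proof of \cite[Theorem 3]{SH23} uses it only for the noiseless sample. Assumption \ref{A3} is needed only for our stronger bound. The following examples are verified in Appendix \ref{app:ex}.

\begin{example}\label{ex:flat}
Let $\calM$ be a closed convex subset of a Hilbert space, and suppose that the responses lie in a ball of radius $\varrho$. Then \ref{A2} and \ref{A3} hold with $\alpha=2$, $\Cg=1$ and $\kappa=2\varrho$. This covers Euclidean spaces, correlation matrices with the Frobenius metric, and distributions on $\RR$ with the quadratic Wasserstein metric.
\end{example}

\begin{example}\label{ex:mfd}
Let $\calM$ be a compact subset of a complete smooth Riemannian manifold, with no point of $\calM$ in the cut locus of another. Then \ref{A3} holds with $\kappa$ independent of the data.
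\end{example}

\subsection{Theorem statements}
\subsubsection{Upper bounds at most thresholds}

\begin{theorem}[Stability without a gap]\label{thm:upper}
Suppose that \ref{A1} and \ref{A2} hold. For all $t\in[\tau,2\tau]$ outside a set of measure at most $\beta\tau$, every minimizer $\tilde\varphi_t$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $\calM$ is bounded, then
\[
 d(\tilde\varphi_t,\varphi_t)^{\alpha-1}\le C\,\frac{(1+L)\diam(\calM)}{\Cg}\cdot\frac\eps\beta\sqrt N .
\]
\item If \ref{A3} holds, then
\[
 d(\tilde\varphi_t,\varphi_t)^{\alpha-1}\le C\,\frac{(1+L)\kappa}{\Cg}\cdot\frac\eps\beta\sqrt{\log 2N}.
\]
\end{enumerate}
\end{theorem}

The theorem rests on a perturbation bound for spectral projectors.

\begin{proposition}\label{prop:core}
Let $S,T$ be real symmetric matrices with $\|T-S\|\le\delta$, where $0<\delta\le b$. Let $J$ be an interval such that at most $r\geq 1$ eigenvalues of $S$ are at distance less than $b/2$ from $J$, and put $N=\min\{r,b/\delta\}$. Let $c$ be a real unit vector and $G$ a real matrix with $\|G\|_F\le1$. Then, for all $t\in J$ outside a set of measure at most $b$,
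\[
 \|\Delta(t)c\|\le C\frac\delta b\sqrt N
 \qquad\text{and}\qquad
 \|G\Delta(t)c\|\le C\frac\delta b\sqrt{\log 2N}.
\]
\end{proposition}

\subsubsection{Lower bounds at every threshold}
In both theorems below, the data satisfy \ref{A1} with $L=2$. They have $p\le r$ and $n\le16r$, and all singular values of $A$ and $B$ lie in $[\tau/2,3\tau]$. In particular, the noise-to-signal ratio used in \cite{SH23} is at most $2\eps$.

\begin{theorem}[Hilbert responses]\label{thm:flat}
Let $r\ge3$, and let $\calM$ be a closed convex subset of a Hilbert space that contains a four-dimensional Euclidean ball of radius $\varrho$. There are data with responses in this ball such that
\[
 d(\tilde\varphi_t,\varphi_t)\ge c_0\,\varrho\,\frac\eps\beta\sqrt{\log 2N}\qquad\text{for every }t\in J_\beta .
\]
If the ball is only one-dimensional, the same bound holds on a subset of $J_\beta$ of measure at least $\beta\tau/4$.
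\end{theorem}

\begin{theorem}[General responses]\label{thm:metric}
Let $r\ge3$. In each case below there are a compact metric space $\calM$, depending on $N$, and data satisfying \ref{A2}, such that the stated bound holds for every $t\in J_\beta$ and every minimizer $\tilde\varphi_t$.
\begin{enumerate}[label=(\alph*)]
\item For $\alpha=2$ and $\Cg=1$, with $\calM$ a two-dimensional CAT(0) space of diameter $2$,
\[
 d(\tilde\varphi_t,\varphi_t)\ge\frac1{70}\cdot\frac\eps\beta\sqrt N .
\]
\item For any $\alpha>1$, with $\Cg$ and $\diam(\calM)$ depending only on $\alpha$,
\[
 d(\tilde\varphi_t,\varphi_t)^{\alpha-1}\ge\frac1{18\alpha}\cdot\frac\eps\beta\sqrt N .
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks on Theorems \ref{thm:flat} and \ref{thm:metric}.}
Apply these theorems with $2\beta$ in place of $\beta$. For $r\ge3$ and $\beta\le1/2$, they show that both parts of Theorem \ref{thm:upper} have the optimal joint dependence on $\eps$, $\beta$ and $r$. For scalar responses the same holds when $\beta\le1/8$, by using $8\beta$.

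With $\beta=1$ the lower bounds cover the whole window, so even an oracle choice of $t$ in the window cannot avoid them. For fixed $\beta$ and $r\ge1/\eps$, the optimal orders are $\eps\sqrt{\log(2/\eps)}$ in Example \ref{ex:flat} and $\eps^{1/(2\alpha-2)}$ in general. The last exponent is larger than the exponent $1/\alpha$ of \cite{SH23} when $\alpha<2$, equal to it when $\alpha=2$, and smaller when $\alpha>2$. The examples in Theorem \ref{thm:metric} satisfy \ref{A2}; we do not claim that they satisfy growth under every distribution.

\subsection{Proof sketches}

\paragraph{Proof of Theorem \ref{thm:upper}.}
Up to an error $O(\eps)$, the normalized change in the weights is a difference of spectral projectors applied to one vector. We extend $t\mapsto G\Delta(t)c$ harmonically to the upper half-plane. The resolvent identity bounds its gradient at height $s$ by $\delta h/s$, where $h$ is a Poisson integral. About $\log N$ scales contribute, and they add in the square-sum sense. This is a weighted form of the classical $L^2$ growth estimate for Bloch functions; see \cite{Mak85}.

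\paragraph{Proof of Theorem \ref{thm:flat}.}
A Rudin--Shapiro recursion with variable coefficients, of the kind used by Fournier \cite{Fou74}, gives an $\RR^4$-valued trigonometric polynomial. It has $m\asymp\log N$ bounded frequency blocks and norm of order $\sqrt m$ throughout an interval. We realize it as the error curve through a paraproduct \cite{Bon81} whose commutator with the design is bounded. The passage from commutators to perturbations follows \cite{AP10}.

\paragraph{Proof of Theorem \ref{thm:metric}.}
We rotate about $N/3$ pairs of neighboring singular vectors. Each threshold splits one pair, and the normalized weights then move by an amount of order $\eps\sqrt N/\beta$ in a direction specific to that pair. These directions are orthogonal, so bounded Hilbert responses cannot correlate strongly with all of them. A cone over a bipartite graph can respond to each on a separate ray.

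\section{Discussion}\label{sec:disc}

Under \ref{A1} and quadratic growth, the worst-case cost of hard thresholding without a gap is a factor $\sqrt{\log 2N}$ for Hilbert responses and a factor $\sqrt N$ for CAT(0) responses. The lower bounds concern the estimator of \cite{SH23} under worst-case noise, and are not minimax bounds over all estimators. Indeed, averaging the weights over $t$ against a smooth density replaces $\Delta(t)$ by $f(T)-f(S)$ with $f$ smooth, and such functions are operator Lipschitz \cite{AP11}. This is a reason to prefer a smooth cutoff when no gap is visible.

Two questions remain. Our CAT(0) example relies on negative weights, and we do not know the optimal rate in CAT(0) spaces when the noiseless weights are nonnegative. We also do not know the optimal rate for independent random noise.

\begin{thebibliography}{ASSS21}
\bibitem[ASSS21]{ASSS21} A. Agarwal, D. Shah, D. Shen and D. Song. On robustness of principal component regression. \emph{J. Amer. Statist. Assoc.} 116, 2021.
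\bibitem[AP10]{AP10} A. B. Aleksandrov and V. V. Peller. Operator H\"older--Zygmund functions. \emph{Adv. Math.} 224, 2010.
\bibitem[AP11]{AP11} A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. \emph{J. Funct. Anal.} 261, 2011. arXiv:1104.3553.
\bibitem[Bon81]{Bon81} J.-M. Bony. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14, 1981.
\bibitem[BH99]{BH99} M. R. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem[Con76]{Con76} A. Connes. Classification of injective factors. \emph{Ann. of Math.} 104, 1976.
\bibitem[DPR]{DPR} H. Dang, P. Patil and A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
\bibitem[DK70]{DK70} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
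\bibitem[DI18]{DI18} P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670.
\bibitem[Fou74]{Fou74} J. J. F. Fournier. An interpolation problem for coefficients of $H^\infty$ functions. \emph{Proc. Amer. Math. Soc.} 42, 1974.
\bibitem[JW18]{JW18} M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.
\bibitem[Mak85]{Mak85} N. G. Makarov. On the distortion of boundary sets under conformal mappings. \emph{Proc. London Math. Soc.} 51, 1985.
\bibitem[PM19]{PM19} A. Petersen and H.-G. M\"uller. Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 2019.
\bibitem[Sch19]{Sch19} C. Sch\"otz. Convergence rates for the generalized Fr\'echet mean via the quadruple inequality. \emph{Electron. J. Stat.} 13, 2019.
\bibitem[SH23]{SH23} D. Song and K. Han. Errors-in-variables Fr\'echet regression with low-rank covariate approximation. arXiv:2305.09282.
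\bibitem[TV25]{TV25} P. Tran and V. Vu. Davis--Kahan theorem under a moderate gap condition. arXiv:2510.22393.
\bibitem[Wed72]{Wed72} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 1972.
\end{thebibliography}

\appendix

\section{Verification of the model assumptions}\label{app:ex}

\paragraph{Example \ref{ex:flat}.}
We have $R_t(y)=\|y-\bar y_t\|^2+\text{const}$, where $\bar y_t=n^{-1}\sum_iw_{t,i}y_i$. So $\varphi_t$ is the projection of $\bar y_t$ onto $\calM$, and the inequality $\ip{y-\varphi_t}{\bar y_t-\varphi_t}\le0$ gives \ref{A2}. Place the origin at the center of the ball. If $\sum_ia_i=0$, then $\sum_ia_i\|y_i-y\|^2=\text{const}-2\ip{\sum_ia_iy_i}{y}$. Hence \ref{A3} holds with $\psi_i=2y_i$. The Wasserstein space is isometric to the closed convex set of quantile functions in $L^2(0,1)$.

\paragraph{Example \ref{ex:mfd}.}
By compactness, $d^2$ is smooth on $U\times U$ for some open $U\supset\calM$. Fix $\upsilon\in C_c^\infty(U)$ equal to $1$ on $\calM$, and an integer $k$ larger than one plus half the dimension of the manifold. For smooth functions supported in the support of $\upsilon$, the Sobolev inequality bounds the Lipschitz constant by $C_{\calM}$ times the $H^k$ norm. Take $\psi_i=C_{\calM}\,\upsilon\,d^2(y_i,\cdot)\in H^k$. These vectors are bounded uniformly over $y_i\in\calM$.

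\section{Proof of Theorem \ref{thm:upper}}

\subsection{A lemma on harmonic functions}

\begin{lemma}\label{lem:harm}
Let $\rho$ be a finitely supported positive measure on $\RR$ of mass at most $1$, and put
\[
 h(t,s)=\int\frac{s}{(a-t)^2+s^2}\,\rho(da),\qquad s>0 .
\]
Let $g$ be an $\RR^k$-valued harmonic function on $\{s>0\}$. Suppose that $\|\nabla g\|_F\le h/s$ and that $\|g\|=O((t^2+s^2)^{-1/2})$ at infinity. Then, for $0<s_0\le1$ and $K^2=1+\log(1/s_0)$,
\[
 \int_\RR\log\bigl(1+\|g(t,s_0)\|^2/K^2\bigr)\,dt\le6\pi .
\]
\end{lemma}

\begin{proof}
The function $h$ is harmonic, with $0\le h\le1/s$ and $\int h\,dt\le\pi$. Put
\[
 v=1+h,\qquad U=(v,g/K),\qquad W=\log\|U\|^2+2\log v .
\]
Then
\begin{equation}\label{eq:W}
 \log(1+\|g\|^2/K^2)\le W\le4h+\|g\|^2/K^2 .
\end{equation}
Write $\nabla^2$ for the Laplacian. Since $U$ is harmonic and $\|U\|\ge v$, we have $\nabla^2\log\|U\|^2\le2\|\nabla U\|_F^2/v^2$. Also $\nabla^2\log v=-\|\nabla v\|^2/v^2$. The terms in $\nabla v$ cancel, and $h/v^2\le\min\{1,1/s\}$, so
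\[
 \nabla^2W\le\frac{2\|\nabla g\|_F^2}{K^2v^2}\le\frac{2h\min\{1,1/s\}}{K^2s^2}.
\]

Let $I(s)=\int W(t,s)\,dt$. On a strip $0<s_1\le s\le s_2$, the function $h$ and its derivatives are $O(t^{-2})$ as $|t|\to\infty$. By interior estimates for harmonic functions, $g$ and its derivatives are $O(|t|^{-1})$ there. So $W$ and its first two derivatives are $O(t^{-2})$. We may therefore differentiate under the integral, and $\int\partial_t^2W\,dt=0$. This gives
\[
 I''(s)\le\phi(s):=\frac{2\pi\min\{1,1/s\}}{K^2s^2}.
\]
The function $I(s)-\int_s^\infty(u-s)\phi(u)\,du$ is concave and bounded below on $[s_0,\infty)$, hence nondecreasing. By \eqref{eq:W} and the decay of $g$, we have $\limsup_{s\to\infty}I(s)\le4\pi$. Thus
\[
 I(s_0)\le4\pi+\int_{s_0}^\infty u\,\phi(u)\,du=6\pi ,
\]
and the left inequality in \eqref{eq:W} finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}
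By rescaling we may take $b=1$. For $\zeta=t+is$ with $s>0$, put
\[
 \xi(\zeta)=\bigl[(T-\zeta)^{-1}-(S-\zeta)^{-1}\bigr]c=-(T-\zeta)^{-1}(T-S)(S-\zeta)^{-1}c .
\]
For real $a\ne t$ we have $\int_0^\infty\re(a-t-is)^{-1}ds=\frac\pi2\operatorname{sign}(a-t)$. So, for $t$ outside the two spectra,
\begin{equation}\label{eq:rep}
 \Delta(t)c=\frac1\pi\int_0^\infty\re\xi(t+is)\,ds .
\end{equation}

\paragraph{Step 1: The first inequality.}
We claim that there is $E\subset J$, with $J\setminus E$ of measure at most $1/4$, such that
\begin{equation}\label{eq:L2}
 \|\xi(\cdot+is)\|_{L^2(E)}\le\delta\min\{32N,1/s\}\sqrt{\pi/s}\qquad\text{for all }s>0 .
\end{equation}
The spectral theorem gives $\int_\RR\|(S-t-is)^{-1}c\|^2dt=\pi/s$, and likewise for $T$. The bound with $1/s$ follows from $\|(T-\zeta)^{-1}\|\le1/s$.

For the bound with $32N$, suppose first that $N\delta\ge1/16$. Take $E=J$; the triangle inequality gives the bound $2\sqrt{\pi/s}$, which suffices. Otherwise $N=r$ and $\delta<1/(16r)$. Let $E$ consist of the points of $J$ at distance at least $1/(8r)$ from the spectrum of $S$. This removes measure at most $1/4$. By Weyl's inequality, $\|(T-\zeta)^{-1}\|\le16r$ for $t\in E$. This proves \eqref{eq:L2}.

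Minkowski's inequality, applied to \eqref{eq:rep} and \eqref{eq:L2}, gives $\|\Delta(\cdot)c\|_{L^2(E)}\le C\delta\sqrt N$. By Chebyshev's inequality, the first assertion holds on $E$ outside a set of measure $1/4$.

\paragraph{Step 2: Small scales.}
The function $\xi$ is analytic in the upper half-plane and is $O(|\zeta|^{-2})$ at infinity. So
\[
 \Psi(\zeta)=\frac1\pi\int_0^\infty G\xi(\zeta+iu)\,du
\]
is analytic, is $O(|\zeta|^{-1})$ at infinity, and satisfies $\Psi'=(i/\pi)G\xi$. Put $g=\re\Psi$ and $s_0=N^{-2}$. By \eqref{eq:rep} and \eqref{eq:L2},
\[
 \|G\Delta(\cdot)c-g(\cdot,s_0)\|_{L^2(E)}\le\frac1\pi\int_0^{s_0}32N\delta\sqrt{\pi/s}\,ds=\frac{64\,\delta}{\sqrt\pi}.
\]
Hence $\|G\Delta(t)c-g(t,s_0)\|\le C\delta$ on $E$ outside a set of measure $1/4$.

\paragraph{Step 3: Large scales.}
Put
\[
 h(t,s)=\frac s2\Bigl(\|G(T-\zeta)^{-1}\|_F^2+\|(S-\zeta)^{-1}c\|^2\Bigr).
\]
By the spectral theorem, $h$ has the form required in Lemma \ref{lem:harm}, with $\rho$ of mass $(\|G\|_F^2+1)/2\le1$. Moreover,
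\[
 \|\nabla g\|_F=\|\Psi'\|\le\delta\,\|G(T-\zeta)^{-1}\|_F\,\|(S-\zeta)^{-1}c\|\le\delta h/s .
\]
Apply Lemma \ref{lem:harm} to $g/\delta$. Markov's inequality gives $\|g(t,s_0)\|\le C\delta\sqrt{1+2\log N}$ outside a set of measure $1/4$. Together with Step 2, this proves the second assertion. The four excluded sets have total measure at most $1$. \qed

\subsection{Completing the proof of Theorem \ref{thm:upper}}

\paragraph{Step 1: From weights to projectors.}
By \ref{A1}, we can write $x-\mu=A^\top c$ with $\|c\|\le L$. Also $\|A-B\|\le\eps\tau$ and $\|\mu-\tilde\mu\|\le\eps\tau$. Let $P_t$ and $\tilde P_t$ project onto the column spaces of $A_t$ and $B_t$. Substitute $x-\tilde\mu=B^\top c+(A-B)^\top c+(\mu-\tilde\mu)$ in \eqref{eq:weights}. Since $\|B_t^\dagger\|\le1/\tau$ for $t\ge\tau$, we obtain
\[
 \eta_t:=n^{-1/2}(\tilde w_t-w_t)=(\tilde P_t-P_t)c+e_t,\qquad\|e_t\|\le(1+L)\eps .
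\]
Set
\[
 S=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad T=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
\]
The positive eigenvalues of $S$ are the nonzero singular values of $A$. For $t>0$, the upper left block of $\Delta(t)$ is $(\tilde P_t-P_t)/2$. Let $G_0$ be any fixed matrix with $n$ columns. Apply Proposition \ref{prop:core} with $\delta=\eps\tau$, $b=\beta\tau$ and $J=[\tau,2\tau]$ to the vector $(c,0)$ and the matrix $(G_0\ \ 0)$, using homogeneity in both. Outside a set of measure $\beta\tau$,
\begin{equation}\label{eq:eta}
 \|\eta_t\|\le C(1+L)\frac\eps\beta\sqrt N,\qquad
 \|G_0\eta_t\|\le C(1+L)\|G_0\|_F\,\frac\eps\beta\sqrt{\log 2N}.
\end{equation}

\paragraph{Step 2: From weights to minimizers.}
Suppose that $\tilde R_t-R_t$ is $\ell$-Lipschitz. Since $\tilde R_t(\tilde\varphi_t)\le\tilde R_t(\varphi_t)$, assumption \ref{A2} gives
\[
 \Cg\,d(\tilde\varphi_t,\varphi_t)^\alpha\le R_t(\tilde\varphi_t)-R_t(\varphi_t)\le\ell\,d(\tilde\varphi_t,\varphi_t).
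\]
So $d(\tilde\varphi_t,\varphi_t)^{\alpha-1}\le\ell/\Cg$. Now $\tilde R_t-R_t=n^{-1/2}\sum_i\eta_{t,i}\,d^2(y_i,\cdot)$, and the coefficients sum to zero. In case (a), each $d^2(y_i,\cdot)$ is $2\diam(\calM)$-Lipschitz, so we may take $\ell=2\diam(\calM)\|\eta_t\|$. In case (b), we may take $\ell=\|G_0\eta_t\|$, where $G_0$ has columns $\psi_i/\sqrt n$ in an orthonormal basis of their span. Then $\|G_0\|_F\le\kappa$, and both claims follow from \eqref{eq:eta}. \qed

\section{Proof of Theorem \ref{thm:flat}}

\subsection{From symmetric matrices to data}\label{app:data}
Suppose that we are given symmetric $q\times q$ matrices $S,T$ and a vector $c\in\RR^q$. We call the triple \emph{admissible} if $q\le r$, both spectra lie in $[\tau/2,3\tau]$, $\|T-S\|\le\eps\tau$, and $\|c\|\le\sqrt2$.

Take $q$ columns of a Hadamard matrix whose order is the power of two in $[4q,8q)$. Let $\chi_1,\dots,\chi_n\in\{\pm1\}^q$ be the resulting rows together with their negatives. Then $8q\le n<16q$ and $n^{-1}\sum_i\chi_i\chi_i^\top=I$, and all first and third empirical moments vanish. Define
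\[
 x_i=S\chi_i,\qquad z_i=T\chi_i,\qquad x=Sc .
\]
The means are zero, the covariances are $S^2$ and $T^2$, and $\|Z-X\|=\sqrt n\|T-S\|$. So \ref{A1} holds with $L=2$. The weights are
\begin{equation}\label{eq:v}
 \begin{aligned}
 w_{t,i}&=1+\ip{\chi_i}{v_t},& v_t&=\Pi_t(S)c,\\
 \tilde w_{t,i}&=1+\ip{\chi_i}{\tilde v_t},&\qquad \tilde v_t&=\Pi_t(T)T^{-1}Sc .
 \end{aligned}
\end{equation}
Since $\tilde v_t=\Pi_t(T)c+\Pi_t(T)T^{-1}(S-T)c$, for $t\ge\tau$ we have
\begin{equation}\label{eq:vbounds}
 \|\tilde v_t-v_t-\Delta(t)c\|\le\eps\|c\|,\qquad
 \|v_t\|,\|\tilde v_t\|\le3,\qquad
 w_{t,i},\tilde w_{t,i}\le1+3\sqrt q\le n/2 .
\end{equation}

\subsection{A perturbation at one scale}

\begin{lemma}\label{lem:one}
Let $k\ge1$ satisfy $2k+1\le r$ and $k\le\beta/\eps$. Denote the standard basis of $\RR^{2k+1}$ by $e_0,e_1,f_1,\dots,e_k,f_k$. There is an admissible triple with the following properties.
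\begin{enumerate}[label=(\roman*)]
\item For $t\in[\tau,2\tau]$, we have $\ip{v_t}{e_0}=\ip{\tilde v_t}{e_0}=1$, and $\ip{v_t}{f_l}=0$ for all $l$.
\item For $t\in J_\beta$, we have $\max_l\ip{\tilde v_t}{f_l}\ge\eps\sqrt k/(7\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_l=(1+2\beta l/k)\tau$ for $0\le l\le k$. Define $Se_0=3\tau e_0$, and $Se_l=s_{l-1}e_l$ and $Sf_l=s_lf_l$ for $l\geq1$. Choose $\vartheta\in(0,\pi/6]$ with $\sin\vartheta=k\eps/(2\beta)$. Obtain $T$ from $S$ by rotating each pair of eigenvectors $(e_l,f_l)$, so that $f_l$ becomes $\tilde f_l=\cos\vartheta\,f_l+\sin\vartheta\,e_l$. On the $l$th plane,
\[
 T-S=(s_l-s_{l-1})(\tilde f_l\tilde f_l^\top-f_lf_l^\top),
\]
which has norm $(2\beta\tau/k)\sin\vartheta=\eps\tau$. Let $c=e_0+k^{-1/2}\sum_{l\ge1}e_l$. The triple is admissible, and (i) is immediate from \eqref{eq:v}.

Each $t\in J_\beta$ lies in some $[s_{l-1},s_l)$. On the $l$th plane, $\Pi_t(T)$ then equals $\tilde f_l\tilde f_l^\top$. Therefore
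\[
 \ip{\tilde v_t}{f_l}=\frac{s_{l-1}}{s_l}\cdot\frac{\sin\vartheta\cos\vartheta}{\sqrt k}\ge\frac{\sqrt3}{12}\cdot\frac{\eps\sqrt k}{\beta}\ge\frac{\eps\sqrt k}{7\beta}.\qedhere
\]
\end{proof}

\subsection{A perturbation at many scales}

\begin{lemma}\label{lem:many}
Let $m\ge1$ satisfy $20\cdot8^m\le N$. There are an admissible triple with $\|c\|=1$ and orthonormal vectors $u_1,\dots,u_4$ such that
\[
 \Bigl(\sum_{j=1}^4\ip{u_j}{\Delta(t)c}^2\Bigr)^{1/2}\ge\frac{\eps}{256\beta}\bigl(\sqrt{m+1}-1\bigr)\qquad\text{for every }t\in J_\beta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A polynomial that is large throughout an interval.}
Let $\omega_k=8^k$. Starting from $(a_0,b_0)=(1,0)$, define trigonometric polynomials in $\theta$ by
\[
 (a_k,b_k)=(a_{k-1},b_{k-1})+k^{-1/2}\bigl(-e^{-i\omega_k\theta}b_{k-1},\ e^{i\omega_k\theta}a_{k-1}\bigr).
\]
In $\mathbb C^2=\RR^4$, the increment is orthogonal to $(a_{k-1},b_{k-1})$. By induction, $|a_k|^2+|b_k|^2=k+1$ and each increment has norm $1$, for all $\theta$. The Fourier coefficients are real, so real parts are even and imaginary parts are odd. Hence
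\[
 \Gamma_k=(\sin\theta\,\re a_k,\ \im a_k,\ \sin\theta\,\re b_k,\ \im b_k)
\]
is an odd function. Put $\gamma_k=\Gamma_k-\Gamma_{k-1}$ and $\gamma=\sum_{k=1}^m\gamma_k$. Then
\begin{equation}\label{eq:gamma}
 \|\gamma_k(\theta)\|\le1,\qquad\|\gamma(\theta)\|\ge|\sin\theta|\,\bigl(\sqrt{m+1}-1\bigr).
\end{equation}
Since $1+\sum_{1\le j<k}\omega_j\le\omega_k/7$, all frequencies $\nu$ of $\gamma_k$ satisfy $6\omega_k/7\le|\nu|\le8\omega_k/7$.

\medskip\noindent\textbf{Step 2: Operators with bounded commutators.}
Let $K=4\omega_m$. Let $\calV$ be the space of real functions on the grid $\theta_l=2\pi l/K$, $l\in\mathbb Z/K\mathbb Z$, with the inner product given by the uniform probability measure. Frequencies are taken in $(-K/2,K/2]$. Define
\[
 \phi_k(\theta)=K\bigl[\gamma_k(\theta+\pi/K)-\gamma_k(\theta-\pi/K)\bigr].
\]
Its frequencies are among those of $\gamma_k$. By Bernstein's inequality, its four coordinates $\phi_{k,j}$ are bounded by $2\pi\cdot8\omega_k/7\le8\omega_k$.

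Let $F_k$ be the Fourier multiplier whose symbol $\ell_k(\nu)$ equals $1$ for $|\nu|\le\omega_k/8$, equals $0$ for $|\nu|\ge\omega_k/4$, and is linear in between. It is a real symmetric contraction. Let $H$ be multiplication by $\cos\theta$, and define
\[
 V_jf=\sum_{k=1}^m\phi_{k,j}\cdot F_kf,\qquad j=1,\dots,4 .
\]
Then $\|V_j\|\le8\sum_k\omega_k\le3K$. We claim that $\|[H,V_j]\|\le64$. Indeed,
\[
 [H,F_k]e^{i\nu\theta}=\frac12\sum_\pm\bigl(\ell_k(\nu)-\ell_k(\nu\pm1)\bigr)e^{i(\nu\pm1)\theta}.
\]
So $[H,F_k]$ has norm at most $8/\omega_k$, and its nonzero entries connect only frequencies in the band $\omega_k/8\le|\nu|\le\omega_k/4$. In the sum $[H,V_j]=\sum_k\phi_{k,j}[H,F_k]$, the $k$th term therefore has norm at most $64$. It vanishes on frequencies outside this band, and its range has frequencies in $\omega_k/2\le|\nu|\le3\omega_k/2<K/2$. Both families of bands are disjoint as $k$ varies, which proves the claim.

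\medskip\noindent\textbf{Step 3: Recovering the polynomial.}
Since $F_k1=1$ and $F_k\phi_{k,j}=0$, we have $V_j1=\sum_k\phi_{k,j}$ and $V_j^\top1=0$. Let $|s|\le1/2$. The projector $\Pi_s(H)$ is multiplication by the indicator of $\{\theta_l:|l|\le l_s\}$, where $l_s$ is the largest integer with $2\pi l_s/K<\arccos s$. Put $\theta^*=(2l_s+1)\pi/K$. Telescoping and using that $\gamma$ is odd, we get
\[
 \bigl(\ip{1}{[\Pi_s(H),V_j]1}\bigr)_{j=1}^4=\frac1K\sum_{|l|\le l_s}\sum_k\phi_k(\theta_l)=\gamma(\theta^*)-\gamma(-\theta^*)=2\gamma(\theta^*).
\]
The point $\theta^*$ is within $\pi/K\le\pi/32$ of $\arccos s\in[\pi/3,2\pi/3]$, so $\sin\theta^*\ge1/2$. By \eqref{eq:gamma}, the displayed vector has norm at least $\sqrt{m+1}-1$.

\medskip\noindent\textbf{Step 4: From commutators to a perturbation.}
We work on $\calV\oplus\calV^4$, which has dimension $5K=20\cdot8^m\le r$. Let $\hat H$ act as $H$ on each of the five copies, and let $V:\calV\to\calV^4$ have components $V_j$. With $\eta=\eps/(256\beta)$, define
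\[
 Q=\eta\begin{pmatrix}0&-V^\top\\V&0\end{pmatrix},\qquad U=(I+Q^2)^{1/2}+Q .
\]
Since $K\le\beta/\eps$, we have $\|Q\|\le6K\eta\le1/2$. Also $\|[\hat H,Q]\|\le128\eta$. The matrix $Q$ is skew-symmetric, so $U$ is orthogonal. Expand the square root in its power series and use $\|[\hat H,Q^{2k}]\|\le2k\|Q\|^{2k-1}\|[\hat H,Q]\|$. This gives
\[
 \|[\hat H,U]\|\le\Bigl(1+\frac{\|Q\|}{\sqrt{1-\|Q\|^2}}\Bigr)\|[\hat H,Q]\|\le256\eta .
\]
Set $S=(1+\beta/2)\tau I+\beta\tau\hat H$ and $T=U^\top SU$. Both spectra lie in $[\tau/2,5\tau/2]$, and $\|T-S\|=\beta\tau\|[\hat H,U]\|\le\eps\tau$.

For $j=0,\dots,4$, let $1_j$ be the constant function $1$ in the $j$th copy of $\calV$. Take $c=1_0$ and $u_j=U^\top1_j$. A threshold $t\in J_\beta$ has the form $(1+\beta/2+\beta s)\tau$ with $|s|\le1/2$, and then $\Delta(t)=U^\top[\Pi_s(\hat H),U]$. The matrix $(I+Q^2)^{1/2}$ is block diagonal with respect to $\calV\oplus\calV^4$. Hence
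\[
 \ip{u_j}{\Delta(t)c}=\ip{1_j}{[\Pi_s(\hat H),Q]1_0}=\eta\,\ip{1}{[\Pi_s(H),V_j]1},
\]
and Step 3 completes the proof.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:flat}}
We first find an admissible triple and a map $G:\RR^q\to\RR^4$ that selects at most four coordinates, such that
\begin{equation}\label{eq:G}
 \|G(\tilde v_t-v_t)\|\ge c_0\frac\eps\beta\sqrt{\log 2N}\qquad\text{for every }t\in J_\beta .
\end{equation}
Let $m=\lfloor\log_8(N/20)\rfloor$. If $m+1\ge513^2$, use Lemma \ref{lem:many}, written in an orthonormal basis that begins with $u_1,\dots,u_4$. Let $G$ select these coordinates. By \eqref{eq:vbounds}, the left side of \eqref{eq:G} is at least
\[
 \frac\eps{256\beta}\bigl(\sqrt{m+1}-1\bigr)-\eps\ge\frac\eps{512\beta}\bigl(\sqrt{m+1}-1\bigr),
\]
which gives \eqref{eq:G}. Otherwise $N$ is bounded by an absolute constant. Then \eqref{eq:G} follows from Lemma \ref{lem:one} with $k=1$, where $G$ selects the coordinate $f_1$.

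Identify the given ball with the ball of radius $\varrho$ about the origin of $\RR^4$. Use the covariates of Appendix \ref{app:data} and the responses $y_i=(\varrho/3)G\chi_i$. By \eqref{eq:v}, the two weighted means of the responses are $(\varrho/3)Gv_t$ and $(\varrho/3)G\tilde v_t$. They lie in the ball by \eqref{eq:vbounds}, so they equal $\varphi_t$ and $\tilde\varphi_t$. The first assertion now follows from \eqref{eq:G}.

For each $t$, some coordinate of $G(\tilde v_t-v_t)$ has absolute value at least half the norm of this vector. One of the four coordinates has this property on at least a quarter of $J_\beta$. Keeping only that coordinate of the responses proves the second assertion. \qed

\section{Proof of Theorem \ref{thm:metric}}

Let $k=\max\{1,\lfloor N/3\rfloor\}$. Then $2k+1\le r$ and $N/6\le k\le\beta/\eps$. Use the triple of Lemma \ref{lem:one} and the covariates of Appendix \ref{app:data}. For $t\in J_\beta$,
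\begin{equation}\label{eq:M}
 \frac{\eps\sqrt N}{7\sqrt6\,\beta}\le M_t:=\max_l\ip{\tilde v_t}{f_l}\le3 .
\end{equation}
Below, $t\in[\tau,2\tau]$, the vector $v$ is either $v_t$ or $\tilde v_t$, and $w_i=1+\ip{\chi_i}{v}$. In both cases $\sum_iw_i=n$, $w_i\le n/2$ and $\ip{v}{e_0}=1$.

\subsection{Part (a): A cone over a bipartite graph}

\paragraph{Step 1: The space.}
For $1\le l\le k$, let $I_l=\{i:\ip{\chi_i}{e_0}=\ip{\chi_i}{f_l}=-1\}$. Form a graph with vertices $\mathsf y_1,\dots,\mathsf y_n$ and $\mathsf f_1,\dots,\mathsf f_k$, joining $\mathsf y_i$ to $\mathsf f_l$ by an edge of length $\pi/2$ whenever $i\notin I_l$. Let $\angle$ be the path distance truncated at $\pi$. The Euclidean cone over this graph consists of points $s\xi$, with $s\ge0$ and $\xi$ in the graph, and has the metric
\[
 d^2(s\xi,s'\xi')=s^2+s'^2-2ss'\cos\angle(\xi,\xi').
\]
Every cycle in the graph has length at least $2\pi$, so the graph is CAT(1). By Berestovskii's theorem, the Euclidean cone over a CAT(1) space is CAT(0) \cite[Theorem II.3.14]{BH99}. Let $\calM$ be the closed unit ball about the apex $o$. It is a compact two-dimensional CAT(0) space of diameter $2$. The response $y_i$ is the point at distance $1$ from $o$ in the direction $\mathsf y_i$.

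\paragraph{Step 2: The risk.}
The risk at $s\xi$ is
\[
 1+s^2-2s\Lambda(\xi),\qquad\text{where}\quad\Lambda(\xi)=\frac1n\sum_iw_i\cos\angle(\mathsf y_i,\xi).
\]
The indicator of $I_l$ is $(1-\ip{\chi_i}{e_0})(1-\ip{\chi_i}{f_l})/4$. In particular $|I_l|=n/4$, so $\mathsf f_l$ is not isolated. The moment identities for the $\chi_i$ give
\[
 a_l:=-\frac1n\sum_{i\in I_l}w_i=\frac{\ip{v}{e_0}+\ip{v}{f_l}-1}4=\frac{\ip{v}{f_l}}4 .
\]
Let $\xi$ lie on the edge from $\mathsf f_l$ to $\mathsf y_i$, at distance $\theta$ from $\mathsf f_l$. Its angle to $\mathsf y_j$ is $\pi/2-\theta$ if $j=i$, is $\pi/2+\theta$ for the other $j\notin I_l$, and is $\pi$ for $j\in I_l$. Since $n^{-1}\sum_{j\notin I_l}w_j=1+a_l$, we obtain
\[
 \Lambda(\xi)=(1-\sin\theta)\,a_l+\sin\theta\,(2w_i/n-1).
\]
At any vertex $\mathsf y_i$, isolated or not, $\Lambda=2w_i/n-1\le0$. It follows that
\[
 \max\{0,\max_\xi\Lambda(\xi)\}=\max\{0,a_1,\dots,a_k\}.
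\]

\paragraph{Step 3: The minimizers.}
For the noiseless weights all $a_l$ vanish, so $\Lambda\le0$ and $R_t(s\xi)-R_t(o)\ge s^2$. Thus \ref{A2} holds with $\varphi_t=o$, $\alpha=2$ and $\Cg=1$. For the noisy weights and $t\in J_\beta$, the maximum of $\Lambda$ is $M_t/4\in(0,1)$. Every minimizer is therefore at distance $M_t/4$ from $o$. Since $28\sqrt6<70$, the claim follows from \eqref{eq:M}. \qed

\subsection{Part (b): Arbitrary growth exponents}
Let $\Theta=\alpha+2$. Take a metric star with center $o$ and $k$ legs of length $1$, and write $(l,s)$ for the point of leg $l$ at distance $s$ from $o$. Form $\calM$ by adding $n$ points $y_1,\dots,y_n$, with
\[
 d^2\bigl(y_i,(l,s)\bigr)=\Theta^2+s^\alpha-s\ip{\chi_i}{f_l},\qquad d(y_i,y_j)=3\Theta/2\quad(i\ne j).
\]
All distances from $y_i$ to other points lie in $[3\Theta/4,3\Theta/2]$, and the star has diameter at most $2$. On the star, $d(y_i,\cdot)$ has Lipschitz constant at most $(\alpha+1)/(2\sqrt{\Theta^2-1})\le1$. These facts give all triangle inequalities. So $\calM$ is a compact metric space of diameter $3\Theta/2$.

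The risk at $(l,s)$ is $\Theta^2+s^\alpha-s\ip{v}{f_l}$. The risk at $y_j$ is $\frac94\Theta^2(1-w_j/n)\ge\frac98\Theta^2$, and $d(y_j,o)=\Theta$. For the noiseless weights, \ref{A2} therefore holds with $\varphi_t=o$ and $\Cg=\min\{1,\Theta^{2-\alpha}/8\}$.

For the noisy weights and $t\in J_\beta$, every minimizer lies on a leg with $\ip{\tilde v_t}{f_l}=M_t$, at the point where $s^{\alpha-1}=\min\{1,M_t/\alpha\}$. Since $\eps\sqrt N/\beta\le1$ and $7\sqrt6<18$, the claim follows from \eqref{eq:M}. \qed

\end{document}
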